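# OPTIMAL AND FAST SELECTION OF COOPERATION IN ONLINE COMMUNITIES WITH THREE REPUTATIONS

Claude

*Autonomous unpublished manuscript*

***Abstract*—** *We study the design of reputation protocols for a finite community of selfish users who learn by best response. Zhang and van der Schaar gave a condition under which a threshold protocol makes full cooperation the unique stochastically stable outcome. Their condition can be met only if the discount factor satisfies $\delta>2c/(b+c)$, where $b$ and $c$ are the benefit and the cost of a service. It also concerns only the limit in which the probability $\varepsilon$ of a reporting error vanishes. With the same users, beliefs and learning rule, we show that a single deterministic protocol with three reputations selects cooperation in large communities for every $\delta>c/b$. No protocol can do so below this threshold. A randomized variant gives a guarantee at fixed noise: from any initial state, the expected welfare loss in period $t$ is at most $C(\varepsilon+e^{-\varepsilon t/C})$, with $C$ independent of the population size $N$. Threshold protocols, in contrast, need time exponential in $N$. Among protocols in which reputations follow reported behavior, both the time scale $1/\varepsilon$ and the number of reputations are optimal.*

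## I. INTRODUCTION

File-sharing networks, crowdsourcing platforms and similar communities depend on costly services that strangers perform for one another. Two users seldom meet twice, so free-riding has to be deterred by indirect reciprocity. A social norm does this by attaching a reputation to each user and prescribing who should serve whom [3].

Much is known about when such a norm is an equilibrium. Zhang, Park and van der Schaar [4] show that a continuum of users with error-free reports can sustain full cooperation when $\delta\ge c/b$. Xiao and van der Schaar [5] approach the social optimum despite reporting errors, using patient users, randomized rating updates and nonstationary recommendations. However, universal refusal is also an equilibrium, and these results do not say which outcome a learning community will reach.

Zhang and van der Schaar [1] addressed this question through stochastic stability [6][7]. (See also their later article [2]; our comparisons are with the text of [1].) Their main result, Theorem 2 of [1], concerns protocols with an integer social threshold $h\ge1$. It states that full cooperation is the unique stochastically stable configuration if and only if $\delta>c/b$ and $h<H$, where
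$$\delta^Hb-\delta^{H-1}c=(1-\delta^H)cH .$$
An admissible $h$ exists only if $H>1$, that is, only if $\delta>2c/(b+c)$. The discount factor required to select cooperation is thus up to twice the one required to sustain it. Moreover, the theorem lets $\varepsilon\to0$ with $N$ fixed, and it does not bound the waiting time.

Other work on the dynamics of cooperation uses different models. Berger [8] shows that best responses to a tolerant scoring rule can lead to stable cooperation. Norms with three reputations have been classified by their resistance to invading mutants [9][10]. For coordination games, Kreindler and Young [11] obtain waiting times that are bounded in the population size when the noise or the payoff advantage is large enough. To our knowledge, no earlier work lowers the threshold of [1] in its own model or gives a waiting time there that is uniform in $N$.

We do both, and we prove matching limits.

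1. One deterministic protocol with three reputations selects cooperation whenever $\delta>\frac cb\cdot\frac{N-1}{N-2}$ (Theorem 1).
2. A randomized variant converges on the time scale $1/\varepsilon$ and has long-run welfare loss $O(\varepsilon)$, uniformly in $N$ and in the initial state (Theorem 2).
3. No protocol selects cooperation if $\delta<c/b$. Within a class that contains both our protocols and those of [1], two reputations cannot pass the threshold $2c/(b+c)$, and no protocol is faster than order $1/\varepsilon$. The protocols of [1] need time $e^{\Omega(N)}$ (Theorems 3 and 4).

The new ingredient is a *standby* reputation, whose holder is in good standing but is not owed any service by others in good standing. The construction draws on three earlier ideas. Replacing one large fluctuation by many small ones is Ellison's step-by-step evolution [12]. Withholding judgment in some encounters resembles the "Staying" norm [13]. Our top reputation passes from client to server much as scrip does [14].

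Section II describes the model and the design problem. Section III introduces the protocols and states the results. Section IV compares them with threshold protocols, and Section V concludes. The proofs are in the appendices.

## II. SYSTEM MODEL

### *A. The community and the protocol*

We use the model of [1]. There are $N\ge3$ users. A service costs its provider $c>0$ and is worth $b>c$ to its recipient. Each user has a reputation in $\Theta=\{0,\dots,L\}$ and a service strategy $\sigma:\Theta\to\{0,1\}$, which specifies the client reputations she serves. The strategy $\sigma_D$ serves nobody.

A protocol $\kappa=(\phi,\tau)$ has two parts. The social rule $\phi(\theta,\theta')\in\{0,1\}$ says whether a server of reputation $\theta$ should serve a client of reputation $\theta'$. The reputation scheme $\tau(\theta,\theta',\hat a)$ gives the server's next reputation when her reported action is $\hat a$. In [1] the scheme is deterministic. We also allow it to be randomized, as in [5], with independent draws for different servers. We call a match a *test* of the server if $\phi$ prescribes service in it.

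Each period $t=0,1,\dots$ has three steps.

1. The community configuration $\mu=(n(0),\dots,n(L))$, which counts the users of each reputation, is published. Independently with probability $\gamma\in(0,1)$, each user *revises*, that is, replaces her strategy by a best response. The other users keep their strategies.
2. Servers are matched to clients by a uniformly random permutation without fixed points. Each server acts according to her strategy.
3. Each action is reported, and each report is independently reversed with probability $\varepsilon\in(0,1/2)$. Reputations are then updated by $\tau$.

The social welfare $U_t$ is the average payoff in period $t$. It equals $b-c$ times the fraction of requests served.

### *B. Beliefs and best responses*

Let $p=(p_0,\dots,p_L)$ be the distribution of reputations among a user's $N-1$ opponents. As in [1], she believes that an opponent with positive reputation follows $\phi$ with probability $1-\varepsilon$, and that an opponent with reputation 0 does so with probability $\varepsilon$. Otherwise the opponent is believed to play $\sigma_D$. Her expected benefit per period at reputation $\theta$ is therefore
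$$B(\theta)=b\Big[(1-\varepsilon)\sum_{\theta'\ge1}p_{\theta'}\,\phi(\theta',\theta)+\varepsilon p_0\,\phi(0,\theta)\Big].$$

As in Appendix B of [1], she treats $p$ as constant when planning; Corollary 1 covers other forecasts. With discount factor $\delta\in(0,1)$, her value function solves
$$V(\theta)=B(\theta)+\sum_{\theta'}p_{\theta'}\max_{a\in\{0,1\}}\big\{-ca+\delta\,E\,V(\tau(\theta,\theta',\hat a))\big\},\tag{1}$$
where $\hat a$ is the noisy report of $a$. Her best response picks a maximizing action for every $\theta'$, including reputations that no opponent currently holds. Ties may be broken by any fixed rule. Note that $0\le V\le b/(1-\delta)$ and that $V$ is continuous in $\varepsilon$.

### *C. Stochastic stability and the design problem*

The reputations and strategies of all users form the *state* of a finite Markov chain. Let $\mu_N$ be the configuration with $n(L)=N$.

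**Definition 1 (Selection of cooperation).** A protocol *selects cooperation* if, for any choice of stationary distributions, the probability that the configuration is $\mu_N$ and all requests are served tends to 1 as $\varepsilon\to0$.

In that case $\mu_N$ is the unique stochastically stable configuration, so the protocol solves the design problem of [1].

Since users trust positive reputations, a designer could try to create trust simply by giving them away. We rule this out.

**Definition 2 (Evidence-based protocol).** A protocol is *evidence-based* if

(E1) a user leaves reputation 0 only when she is reported to have served, and

(E2) a user who is reported to have refused in a test receives reputation 0.

The threshold protocols of [1] are evidence-based, and so are ours.

## III. USERS' LEARNING AND THE COMMUNITY'S EVOLUTION UNDER STANDBY PROTOCOLS

### *A. The protocols and the structure of the best response*

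Let $\Theta=\{0,1,2\}$, where 1 is the standby reputation. The social rule is
$$\phi(\theta,\theta')=1\iff\theta=0\ \text{ or }\ \theta'=2 .\tag{2}$$
A tested server receives reputation 2 if she is reported to have served, and reputation 0 otherwise.

An untested server is *eligible* if her reputation is 2 or if she is reported to have served. Every untested server receives reputation 1, with one exception:

- Under the deterministic protocol $\kappa_*$, an eligible server receives reputation 2 if her client has reputation 1.
- Under the randomized protocol $\kappa_r$, an eligible server receives reputation 2 with probability $r$.

Neither protocol depends on $\varepsilon$, on the time or on the configuration.

**Lemma 1.** (1) Under $\kappa_*$ and $\kappa_r$, the best response serves in every test if
$$\delta b(1-p_0)\cdot\frac{(1-\varepsilon)(1-2\varepsilon)(1-\delta)}{1-\delta+\delta\varepsilon}>c.\tag{3}$$
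(2) Under $\kappa_r$ with $r\le(1-\delta)c/b$, the best response never serves outside a test.

*Proof*: See Appendix A. ■

Condition (3) depends on the configuration only through $p_0$. Standby users therefore support the incentive to serve as well as users of reputation 2 do. Unlike the latter, they do not expose other users in good standing to tests. Positive reputations created by isolated errors can thus accumulate even while nobody serves. Once there are enough of them, serving becomes optimal and the users' beliefs become correct.

### *B. The community's long-term evolution*

Our first result lowers the threshold of [1] with a deterministic protocol that needs no tuning.

**Theorem 1.** For every $\gamma\in(0,1)$, the protocol $\kappa_*$ selects cooperation whenever
$$\delta>\frac cb\cdot\frac{N-1}{N-2}.\tag{4}$$

*Proof*: See Appendix B. ■

Like the theorem of [1], this is a statement about $\varepsilon\to0$ with $N$ fixed. The next theorem holds at fixed noise and in finite time. Let $x_t,y_t,z_t$ be the fractions of users with reputations $0,1,2$ at the start of period $t$.

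**Theorem 2.** Let $\delta>c/b$. Choose $\alpha\in(0,1/2)$ with $\delta b(1-2\alpha)>c(1-\alpha)$, and let
$$0<r\le\min\{(\alpha\gamma/6)^4,\ (1-\delta)c/b\}.$$
There are constants $C$ and $\varepsilon_0>0$, depending only on $b,c,\delta,\gamma,\alpha,r$, with the following property. Under $\kappa_r$, for all $N\ge1/\alpha$, all $\varepsilon\le\varepsilon_0$, all initial states and all $t\ge0$,
$$E[1-z_t]+E\Big[1-\frac{U_t}{b-c}\Big]\le C\big(\varepsilon+e^{-\varepsilon t/C}\big).\tag{5}$$
In particular, $\kappa_r$ selects cooperation.

*Proof*: See Appendix C. ■

The main difficulty comes from inertia. When serving first becomes optimal, many users still hold old strategies, and their failed tests can destroy the incentive again. The proof controls these relapses through a counting identity. A match between a server of reputation 0 and a client of reputation 2 raises the number of untested users by one, whatever the server does. This bounds the expected time before a lasting recovery, independently of $N$.

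The argument uses the best response only through Lemma 1, so it extends to users who anticipate changes in the community.

**Corollary 1.** Suppose that users forecast the next opponent distribution $p'$ by any Markov kernel that is independent of their own matches, actions and reputation updates and satisfies $E[p'_0\mid p]\le p_0+2\varepsilon$. If $\delta>c/b$, the conclusion of Theorem 2 holds when $\alpha$, and then $r$, are chosen small enough.

*Proof*: See Appendix D. ■

The inequality in Corollary 1 is the one implied by the beliefs of Section II.B. Under those beliefs, an opponent with positive reputation is reported to fail a test with probability at most $2\varepsilon$.

### *C. The limits of protocol design*

We first show that the threshold and the number of reputations cannot be reduced.

**Theorem 3.** (1) If $\delta<c/b$, no protocol selects cooperation.

(2) If $\delta<2c/(b+c)$ and $N$ is large enough in terms of $b,c,\delta$, no evidence-based protocol with two reputations selects cooperation, even with a randomized scheme.

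*Proof*: See Appendix E. ■

To measure speed, start the community with every user at reputation 0 and playing $\sigma_D$. Let $T_{\rm s}$ be the first period in which some request is served, and put $\rho=(1-\delta)c/(4b)$.

**Theorem 4.** Consider an evidence-based protocol, and let $\varepsilon\le\rho$.

(1) For all $t$, $P(T_{\rm s}\le t)\le\varepsilon t/\rho$.

(2) Suppose also that $\phi(\theta,\theta)=1$ for all $\theta\ge1$, as in every threshold protocol of [1]. Put $\lambda=\rho/(2L)$. If $\varepsilon\le\lambda^2/4$, then $P(T_{\rm s}\le t)\le4t\,e^{-\lambda^4N/8}$.

*Proof*: See Appendix F. ■

Part (1) shows that the time scale in (5) is optimal. Part (2) shows that, at small noise, any evidence-based protocol whose waiting time is bounded in $N$ must have a positive reputation whose holders are not asked to serve one another.

## IV. COMPARISON WITH THRESHOLD PROTOCOLS

Table 1 collects the results. The waiting times are measured from universal refusal, at small $\varepsilon$.

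Table 1. Selection thresholds and waiting times.

| Protocol | Condition for selection | Waiting time |
|---|---|---|
| Threshold protocols, best $h$ | $\delta>2c/(b+c)$, by [1] | $e^{\Omega(N)}$ |
| $\kappa_*$ | $\delta>c/b$ and $N$ large | $O(1/\varepsilon)$ for each fixed $N$ |
| $\kappa_r$ with small $r$ | $\delta>c/b$ and $N$ large | $\Theta(1/\varepsilon)$, uniformly in $N$ |

As an example, take $b=3$, $c=1$ and $N=1000$, values used in the experiments of [1]. The condition of [1] then requires $\delta>0.5$, whereas $\kappa_*$ selects cooperation for $\delta\ge0.334$. As $b/c$ and $N$ grow, the ratio of the two thresholds tends to 2.

## V. CONCLUSION AND FUTURE RESEARCH

In the model of [1], a standby reputation lets a large community select cooperation for every $\delta>c/b$, and in a time that does not grow with its size. Three questions remain. First, the constants in Theorem 2 are very conservative, and realistic values of $r$ and $\varepsilon$ call for a finer analysis. Second, we have not settled the narrow range between $c/b$ and the bound (4), nor whether a deterministic scheme can attain (5). Third, our protocols rely on the belief, adopted from [1], that a positive reputation predicts compliance. Users who discount old evidence would pose a different design problem.

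## APPENDIX A

## PROOF OF LEMMA 1

(1) By (2), $B(0)=B(1)=b\varepsilon p_0$ and $B(2)=B(0)+\beta$, where $\beta=(1-\varepsilon)(1-p_0)b$. Subtracting $B(0)$ from all three benefits does not change the best response. After this normalization, never serving shows that $V(2)\ge\beta$.

Let $\Delta=V(2)-V(0)$. In every test, the advantage of serving over refusing is $\delta(1-2\varepsilon)\Delta-c$. Suppose that it is not positive. A user of reputation 0 is always tested, so $V(0)=\delta(V(0)+\varepsilon\Delta)$. Hence
$$\beta\le V(2)=\Delta+V(0)=\Delta\,\frac{1-\delta+\delta\varepsilon}{1-\delta}.$$
With (3) this gives $\delta(1-2\varepsilon)\Delta>c$, a contradiction.

(2) Outside a test, serving changes the distribution of the server's next reputation by at most $r$ in total variation. It gains at most $\delta rb/(1-\delta)<c$. ■

## APPENDIX B

## PROOF OF THEOREM 1

Here $N$ is fixed, and constants may depend on everything except $\varepsilon$. Any prescribed pattern of revisions and matchings of bounded length, with no reversed report, has probability bounded away from zero.

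Call a user *willing* if her strategy serves reputation 2. Let $s^*$ be the state in which all users have reputation 2 and serve exactly the clients of reputation 2.

### *A. Best responses*

Put $\Lambda(p)=\delta b(1-p_0)-c(1-\delta p_1)$. At $\varepsilon=0$, never serving has value 0 at reputations 0 and 1, and value $V_D=b(1-p_0)/(1-\delta p_1)$ at reputation 2. The sign of $\Lambda$ is that of $\delta V_D-c$.

If $\Lambda<0$, every one-step deviation from never serving is strictly worse, so $\sigma_D$ is the strict best response. If $\Lambda>0$, serving in tests is strictly optimal: otherwise $V(0)=0$, and then $\delta(V(2)-V(0))\ge\delta V_D>c$, a contradiction. There are finitely many $p$, so both conclusions persist for small $\varepsilon$.

By (4), $\Lambda>0$ for every user when $n(0)\le1$. Also, a user of reputation 2 never chooses to serve outside a test, because the report would not affect her next reputation.

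### *B. From a ripe state to $s^*$*

Call a state *ripe* if $n(0)\le1$ and $n(1)<N$. In a ripe state, let everybody revise. At least one test occurs and all tests are passed. Afterwards $n(0)=0$, $n(2)\ge1$, and everybody is willing.

While $n(1)\ge1$, match some server of reputation 2 to a client of reputation 1. She keeps reputation 2, and the servers of all clients of reputation 2 also receive it. So $n(2)$ increases. When $n(2)=N$, let everybody revise once more. Thus $s^*$ is reached within $N+1$ periods with probability bounded away from zero.

### *C. From any state to a ripe state*

If $n(1)=N$, nobody is tested, and each user receives reputation 2 with probability at least $\varepsilon$ per period. The first new configuration is ripe.

Now let $n(0)\ge2$. Consider the matching given by a single cycle in which each user serves the next, in this order: one user of reputation 0, all users of reputation 2, the other users of reputation 0, all users of reputation 1. Under this matching no user of reputation 1 is tested. There are three cases.

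*1) $n(1)\ge1$ and $\Lambda\ge0$ for users of reputation 1.* Every other user faces a larger $p_1$ and no larger $p_0$, so she has $\Lambda>0$. Let everybody revise and use the cycle. All tests are passed, and the next state is ripe.

*2) Case 1 fails and $n(2)\ge1$.* Let everybody revise and use the cycle. Users of reputation 1 play $\sigma_D$ and keep their reputation. The last user of reputation 2 has a client of reputation 0 and moves to reputation 1. So $n(1)$ increases.

*3) Case 1 fails and $n(2)=0$.* Let everybody revise. Users of reputation 1 then play $\sigma_D$ until the configuration changes. Each user of reputation 0 is reported to serve with probability at least $\varepsilon$ per period. With probability bounded away from zero, this happens within $\lceil1/\varepsilon\rceil$ periods, while no report on a user of reputation 1 is reversed. The new state has the same $n(1)$ and has $n(2)\ge1$, so it is ripe or falls under Case 1 or 2.

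Along this path $n(1)$ can increase at most $N$ times. Together with Part B, this shows that $s^*$ is reached from any state within $O(1/\varepsilon)$ periods with probability bounded away from zero. By the Markov property, its expected hitting time is $O(1/\varepsilon)$ from every state.

### *D. Excursions from $s^*$*

The chain leaves $s^*$ only through reversed reports. Exactly one occurs in a period with probability $O(\varepsilon)$, and more than one with probability $O(\varepsilon^2)$.

After exactly one, $n(0)=1$, $n(2)=N-1$ and everybody is willing. Until the next reversed report, everybody stays willing, no user of positive reputation fails a test, and $n(2)$ does not decrease. The state therefore stays ripe. By Part B, this phase has expected length $O(1)$, and with probability $1-O(\varepsilon)$ it ends in $s^*$ before another report is reversed.

The expected time spent outside $s^*$ between consecutive visits is thus
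$$O(\varepsilon)\big[O(1)+O(\varepsilon)\,O(1/\varepsilon)\big]+O(\varepsilon^2)\,O(1/\varepsilon)=O(\varepsilon).$$
Hence $s^*$ has stationary probability $1-O(\varepsilon)$. In $s^*$ all requests are served. ■

## APPENDIX C

## PROOF OF THEOREM 2

Constants do not depend on $N$, $\varepsilon$, $t$ or the initial state. We write $E_t$ and $P_t$ for conditioning on the history up to the start of period $t$.

Call period $t$ *trusting* if $x_t\le\alpha$. In such a period every user has $p_0\le\alpha N/(N-1)\le\alpha/(1-\alpha)$. For small $\varepsilon_0$, Lemma 1 gives the only two properties of the best response that we need.

(P1) In a trusting period, a reviser adopts a strategy that serves in all her tests.

(P2) In any period, a reviser with positive reputation adopts a strategy that refuses reputations 0 and 1.

As before, a user is *willing* if her strategy serves reputation 2. She is *settled* if she is willing and has positive reputation. At the start of period $t$, let

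- $u_t$ be the fraction of users who are not willing;
- $d_t$ be the fraction who are not settled, so that $d_t\ge x_t$;
- $v_t$ be the fraction who have positive reputation and whose strategy serves reputation 0 or 1.

Property (P1) has the following consequence.

(P3) In a trusting period, a user who is settled or revises, and whose report is not reversed, is settled in the next period.

Put $\zeta=\alpha\gamma/4$, and assume that $\varepsilon\le\min\{\gamma\zeta/2,\ r/3\}$.

### *A. Most users become settled in time $O(1/\varepsilon)$*

Let $\nu=\min\{t:d_t\le\zeta\}$. We prove that, for some constant $C_1\ge1$,
$$E\nu\le C_1/\varepsilon.\tag{6}$$

Fix an integer $M$. In this part, all sums and counts run over $t<\min\{\nu,M\}$, so they are finite. Let $A$ and $I$ be the expected numbers of trusting and non-trusting periods. Let $J$ be the expected number of $t$ such that $t$ is trusting and $t+1$ is not. Put
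$$S=E\sum z_t,\qquad Z=E\sum z_t\mathbf 1\{x_t>\alpha\}.$$
Then $S\le Z+A$ and $E\sum z_{t+1}\le S+1$.

*1) The balance of standby users.* Let $X$ be the number of servers of reputation 0 whose clients have reputation 2. The matching is a bijection, so exactly $n(0)+n(2)-X$ users are tested and $n(1)+X$ are not. Moreover,
$$E_tX=\frac{n(0)n(2)}{N-1}\ge Nx_tz_t .$$
By (P2), the expected fraction of eligible servers is at most $z_t+v_t+\varepsilon$. Therefore
$$E_t[y_{t+1}-y_t]\ge x_tz_t-r(z_t+v_t+\varepsilon).\tag{7}$$

By (P2) again, a user counted in $v_{t+1}$ either was counted in $v_t$ and did not revise, or has just moved from reputation 0 to 2. So $E_tv_{t+1}\le(1-\gamma)v_t+E_tz_{t+1}$. Also $E_tz_{t+1}\ge\varepsilon x_t$, since each user of reputation 0 is reported to serve with probability at least $\varepsilon$. Summing these two inequalities gives
$$\gamma\,E\sum v_t\le S+2,\qquad\varepsilon\alpha I\le S+1.\tag{8}$$

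Now sum (7), using $0\le y_t\le1$ and (8):
$$\alpha Z\le1+r\Big(S+\frac{S+2}\gamma+\frac{S+1}\alpha+A\Big)\le1+\frac{4r}{\alpha\gamma}(1+Z+A).\tag{9}$$

*2) The number of trusting periods.* Put $K_1=8/(\alpha\gamma^2)$ and $K_2=64/(\alpha^2\gamma^3)$. In a trusting period before $\nu$, (P3) gives
$$E_td_{t+1}\le(1-\gamma)d_t+\varepsilon\le d_t-\gamma\zeta/2=d_t-1/K_1 .$$
The sum of $d_t-d_{t+1}$ over a maximal run of trusting periods is at most 1, and the expected number of such runs is at most $1+J$. Hence
$$A\le K_1(1+J).\tag{10}$$

Next we show that a relapse usually leaves many users at reputation 2. Fix a trusting period and condition on the matching, which determines the number $k$ of tests. Only tested users can have reputation 0 in the next period, so $x_{t+1}>\alpha$ requires $k>\alpha N$.

By (P1), each tested user is independently reported to serve with probability at least $\gamma(1-\varepsilon)\ge\gamma/2$. By Chebyshev's inequality for the binomial distribution, fewer than $\gamma k/4$ of them receive reputation 2 with probability at most $8/(\gamma k)$. It follows that
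$$E_t\big[z_{t+1}\mathbf 1\{x_{t+1}>\alpha\}\big]\ge\frac{\alpha\gamma}4P_t(x_{t+1}>\alpha)-\frac2N .$$
Summing over the trusting periods gives $Z+1\ge\alpha\gamma J/4-2A/N$. With (10), we obtain
$$Z+2\ge\Big(\frac2{K_2}-\frac2N\Big)A .$$

If $N\ge2K_2$, this gives $A\le K_2(Z+2)$. If $N<2K_2$, then by (P3) each trusting period ends with $d_{t+1}=0$ with probability at least $(\gamma/2)^N$, so $A\le(2/\gamma)^{2K_2}$. In both cases,
$$A\le K_2Z+C.\tag{11}$$

*3) Conclusion.* Since $r\le(\alpha\gamma/6)^4$, we have $\frac{4r}{\alpha\gamma}(1+K_2)\le\alpha/2$. Substituting (11) into (9) therefore bounds $Z$ by a constant. Then $A$ and $S$ are bounded as well, and (8) gives $I\le C/\varepsilon$. Since $E\min\{\nu,M\}=A+I$, letting $M\to\infty$ proves (6).

### *B. Trust persists*

Fix a finite stopping time $s$, and mark the users who are not settled at time $s$. In each period from $s$ on, first remove the mark of every user who revises, and then mark every user whose report is reversed.

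Given the history at $s$, the marks of different users evolve independently. The number $Y$ of marks at time $s+j$ has mean at most $Nq_j$, where
$$q_j=(1-\gamma)^jd_s+\varepsilon/\gamma .$$
By independence, $E_s[Y(Y-1)]\le N^2q_j^2$. Since $\alpha N\ge1$, the event $Y>\alpha N$ implies $Y\ge2$, and hence $Y(Y-1)>\alpha^2N^2/2$.

If periods $s,\dots,s+j-1$ are trusting, (P3) shows that every user who is not settled at $s+j$ is marked. Markov's inequality now gives
$$P_s(\text{the first non-trusting period from }s\text{ on is }s+j)\le2q_j^2/\alpha^2.\tag{12}$$

Let $T=\lceil2C_1/\varepsilon\rceil$, so that $(1-\gamma)^T\le1/(\gamma T)\le\varepsilon/\gamma$. Let $G_t$ be the event that all periods in $[t,t+T]$ are trusting.

By (6), $P(\nu\le T)\ge1/2$. By (12) with $s=\nu$, the conditional probability of a non-trusting period in $[\nu,\nu+2T]$ is at most
$$\frac{4\zeta^2}{\alpha^2\gamma}+\frac{4(2T+1)\varepsilon^2}{\alpha^2\gamma^2}\le\frac14+C\varepsilon\le\frac12$$
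for small $\varepsilon_0$. Hence $P(G_T)\ge1/4$ from every initial state. The Markov property at time $t+T$ then gives $P(G_t^c\cap G_{t+2T}^c)\le\frac34P(G_t^c)$.

Next apply (12) with $s=t$ and $T<j\le3T$, where $q_j\le2\varepsilon/\gamma$. This gives $P(G_t\cap G^c_{t+2T})\le CT\varepsilon^2\le C\varepsilon$. Altogether,
$$P(G^c_{t+2T})\le\tfrac34P(G_t^c)+C\varepsilon.\tag{13}$$

Call a nonnegative sequence *small* if it is at most $C(\varepsilon+e^{-\varepsilon t/C})$ for some constant $C$. Since $\varepsilon T$ is bounded, shifts by $O(T)$ periods preserve smallness. We also use the following fact, which is obtained by iterating and summing a geometric series. Suppose that $0\le f_t\le2$ and that $f_{t+k}\le\eta f_t+g_t$ for all $t\ge T$, where $1\le k\le2T$, $\eta<1$ is a constant and $g_t$ is small. Then $f_t$ is small.

By (13), $P(G_t^c)$ is small.

### *C. Reputation 2 spreads*

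Consider a trusting period. Let $m$ be the number of users whose reputation is not 2. Put $\ell=m/N=1-z$ and
$$Q=\frac{m(m-1)}{N^2},\qquad W=Q+\frac{3\varepsilon}r\,\ell .$$
Then
$$W\le2\ell,\qquad Q+\ell z=(1-1/N)\,\ell\ge\ell/2.\tag{14}$$
As a function of $m\in\{0,\dots,N\}$, $W$ is nondecreasing, with increments at most $3/N$.

Let $k$ be the number of servers who receive reputation 2 although their clients do not have it. The server of any such client has reputation 2 with probability at least $z$, and she then keeps it with probability $r$. Whatever her reputation, she receives reputation 2 with probability at least $r\varepsilon$. So
$$E_tk\ge m\max\{rz,r\varepsilon\}.$$

Let $F$ be the number of reversed reports in matches whose client has reputation 2. It is binomial with parameters $N-m$ and $\varepsilon$. Put $\tilde m=m-k+F\in[0,N]$. Revisers are willing by (P1), so the next value of $m$ is at most $\tilde m+Nu_t$.

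We have
$$\tilde m(\tilde m-1)\le(m-k)(m-1)+2mF+F(F-1),$$
and therefore
$$E_t\frac{\tilde m(\tilde m-1)}{N^2}\le(1-r\varepsilon)Q+2\varepsilon\ell z+\varepsilon^2,\qquad E_t\frac{\tilde m}N\le\ell-r\ell z+\varepsilon .$$
Combining these gives $E_tW(\tilde m)\le W-r\varepsilon(Q+\ell z)+4\varepsilon^2/r$. By (14), in every trusting period,
$$E_tW_{t+1}\le(1-r\varepsilon/4)W_t+4\varepsilon^2/r+3u_t,\tag{15}$$
$$E_t\ell_{t+1}\le(1-r/2)\ell_t+rW_t+\varepsilon+u_t.\tag{16}$$

Fix $t$, and let $\Gamma_s$ be the event that periods $t,\dots,s-1$ are trusting. By (P1), $E[u_s;\Gamma_s]\le(1-\gamma)^{s-t}$. In particular $Eu_{t+T}\le\varepsilon/\gamma+P(G_t^c)$, so $Eu_t$ is small.

The event $\Gamma_{s+1}$ is determined at the start of period $s$ and is contained in $\Gamma_s$. So (15) gives
$$E[W_{s+1};\Gamma_{s+1}]\le(1-r\varepsilon/4)\,E[W_s;\Gamma_s]+4\varepsilon^2/r+3(1-\gamma)^{s-t}.$$
Iterating over $t+T\le s<t+2T$, and using $W\le2$, we obtain
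$$EW_{t+2T}\le e^{-r/4}EW_{t+T}+\frac{16\varepsilon}{r^2}+\frac{3\varepsilon}{\gamma^2}+2P(G_t^c)+2P(G^c_{t+T}).$$
Hence $EW_t$ is small. By (16),
$$E\ell_{t+1}\le(1-r/2)E\ell_t+rEW_t+\varepsilon+Eu_t+P(G_t^c),$$
so $E\ell_t$ is small.

### *D. Conclusion*

In a trusting period, the fraction of unserved requests is at most $\ell_t+u_t$. Thus
$$E\Big[1-\frac{U_t}{b-c}\Big]\le E\ell_t+Eu_t+P(G_t^c),$$
and (5) follows.

Finally, start from a stationary distribution and let $t\to\infty$ in (5). The probability that some user lacks reputation 2 or some request is unserved is at most $CN\varepsilon$. So $\kappa_r$ selects cooperation. ■

## APPENDIX D

## PROOF OF COROLLARY 1

It suffices to verify (P1) and (P2). The proof of Lemma 1(2) is unchanged, which gives (P2).

For (P1), keep the forecast kernel fixed, and first set $\varepsilon=r=0$ in the user's own benefits and transitions. Values now depend on $p$. Let a bar denote the expectation of the next period's value. The value of a test is
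$$R=\max\{-c+\delta\bar V(2),\ \delta\bar V(0)\},$$
and
$$V(0)=R,\qquad V(1)=p_2R+(1-p_2)\delta\bar V(1),\qquad V(2)=V(1)+b(1-p_0).$$
It follows that
$$V(0)-V(1)=(1-p_2)\max\big\{\delta b(1-\bar p_0)-c,\ \delta(\bar V(0)-\bar V(1))\big\}.$$

Let $g=\delta b-c>0$, and let $D$ be the supremum of $V(0)-V(1)$ over $p$. Then $D\le\max\{g,\delta D\}$, so $D\le g$. The advantage of serving in a test is therefore
$$-c+\delta b(1-\bar p_0)-\delta(\bar V(0)-\bar V(1))\ge(1-\delta)g-\delta b\,\bar p_0 .$$

Restoring $\varepsilon$ and $r$ changes the benefits and transition probabilities by $O(\varepsilon+r)$. The Bellman operator is a $\delta$-contraction, so the action values also change by $O(\varepsilon+r)$, uniformly in the kernel. In a trusting period $\bar p_0\le2\alpha+2\varepsilon$. The advantage is thus positive when $\alpha$, $r$ and $\varepsilon$ are small. ■

## APPENDIX E

## PROOF OF THEOREM 3

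(1) Suppose that a protocol selects cooperation. For small $\varepsilon$, the best response at $\mu_N$ must serve reputation $L$, since otherwise each period at $\mu_N$ contains a refusal with probability at least $\gamma$. Also $\tau(L,L,1)=L$ with probability 1. Otherwise a cooperative period at $\mu_N$ would be followed by a different configuration with probability bounded away from zero, contradicting stationarity.

Let $\varepsilon\to0$ in (1) with $p_L=1$. Serving is weakly optimal, and refusing has a nonnegative continuation value. Hence
$$V(L)=\frac{b\,\phi(L,L)-c}{1-\delta},\qquad-c+\delta V(L)\ge0 .$$
These give $\delta b\,\phi(L,L)\ge c$. So $\phi(L,L)=1$ and $\delta\ge c/b$.

(2) Let $L=1$. By the proof of part (1), we may assume that $\phi(1,1)=1$. At $\varepsilon=0$ we then have $B(1)=bp_1\ge B(0)$. This implies $V(1)\ge V(0)$, because otherwise $V(0)\le B(0)/(1-\delta)\le V(1)$.

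If serving is weakly optimal in some match, then $\delta(V(1)-V(0))\ge c$. By (E2), the maximum in (1) for $\theta=\theta'=1$ is then at most $-c+\delta V(1)$. So $V(1)\le p_1(b-c)/(1-\delta)$. Since $V(0)\ge0$, it follows that
$$p_1\ge p^*:=\frac{(1-\delta)c}{\delta(b-c)}.$$

The hypothesis $\delta<2c/(b+c)$ says that $p^*>1/2$. Fix $q$ with $1/2<q<\min\{p^*,1\}$, put $j=\lfloor q(N-1)\rfloor$, and take $N$ so large that $2j>N$. For small $\varepsilon$, every reviser chooses $\sigma_D$ when $n(1)\le j$.

Among the states in which everybody plays $\sigma_D$, let $\mathcal D$ consist of those with $n(1)\le j$, and $\mathcal S$ of those with $n(1)\le1$. Consider a cyclic matching in which the users of reputation 1 are consecutive. It tests all but at most one of them. By (E1) and (E2), this has two consequences.

- If $n(1)\le j$, the chain enters $\mathcal S$ in one period with probability bounded away from zero. It suffices that everybody revises, this matching is drawn, and no report is reversed.
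- From any state, the chain reaches $n(1)\le j$ in one period with probability $\Omega(\varepsilon^{N-j})$. It suffices that this matching is drawn and that $N-j$ chosen users, each tested or of reputation 0, are reported to refuse.

So the expected hitting time of $\mathcal S$ is $O(\varepsilon^{-(N-j)})$ from every state.

By (E1), an excursion from $\mathcal S$ can leave $\mathcal D$ only after at least $j$ reversed reports. While it is in $\mathcal D$, it ends in each period with probability bounded away from zero. It therefore leaves $\mathcal D$ with probability $O(\varepsilon^j)$. The stationary probability outside $\mathcal D$ is thus $O(\varepsilon^{2j-N})$, which tends to 0. Nobody serves in $\mathcal D$, so cooperation is not selected. ■

## APPENDIX F

## PROOF OF THEOREM 4

Let $m_t$ be the number of users with positive reputation, and let $T_0$ be the first $t$ with $m_t>\rho N$. Before $T_0$, every user has $1-p_0\le2\rho$. Hence $B(\theta)\le3\rho b$ for all $\theta$, and $0\le V\le3c/4$. No service is worth its cost, so everybody keeps playing $\sigma_D$. Thus $T_{\rm s}\ge T_0$.

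(1) By (E1), $T_0\le t$ requires more than $\rho N$ reversed reports in the first $t$ periods. Their expected number is $\varepsilon Nt$, and Markov's inequality gives the claim.

(2) Consider a period before $T_0$. Let $F$ be the number of reversed reports. Let $X$ be the number of servers with positive reputation whose client has the same reputation. These servers are tested and refuse. By (E1) and (E2),
$$m_{t+1}\le m_t-X+F .$$

We use Hoeffding's inequality [15]: a sum of $k$ draws in $\{0,1\}$, taken independently or without replacement, deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/k}$. Since $\varepsilon\le\lambda^2/4$, it gives
$$P(F\ge\lambda^2N/2)\le e^{-\lambda^4N/8}.$$
If $m_t<\rho N/2$, then $m_{t+1}\le\rho N$ outside this event.

If $m_t\ge\rho N/2$, some positive reputation has $k\ge\lambda N$ holders. Under a uniformly random permutation, the number of them matched to one another is hypergeometric, with mean $k^2/N\ge\lambda^2N$. It is at most $\lambda^2N/2$ with probability at most $e^{-\lambda^4N/2}$. A random permutation has no fixed point with probability at least $1/3$, so under our matching
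$$P(X\le\lambda^2N/2)\le3e^{-\lambda^4N/2}.$$
Outside the two exceptional events, $m_{t+1}\le m_t\le\rho N$.

Each period before $T_0$ therefore leads to $T_0$ with conditional probability at most $4e^{-\lambda^4N/8}$. A union bound completes the proof. ■
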